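\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{THEOREM}[section]
\newtheorem{lemma}{LEMMA}[section]
\newtheorem{corollary}{COROLLARY}[section]
\theoremstyle{definition}
\newtheorem{definition}{DEFINITION}[section]
\newtheorem{example}{EXAMPLE}[section]
\newtheorem{remark}{REMARK}[section]

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bbf}{\mathbf{f}}
\newcommand{\bbF}{\mathbf{F}}
\newcommand{\bzero}{\mathbf{0}}

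\title{Convergence rates and winding numbers of a continuation method for tensor complementarity problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Han proved that the Kojima--Megiddo--Mizuno trajectory of a tensor complementarity problem is bounded, and that its limit points are solutions, if the tensor is strictly semi-positive. We show that the whole trajectory converges for the larger class of semi-positive $R_0$ tensors, which is exactly the class for which the homotopy is bounded for all data. For order $m$, dimension $n$ and almost every starting vector, the error at parameter $t$ is $O(t^{1/\kappa})$ with $\kappa=(m-1)m^{n-2}+1$. The solutions need not be isolated. Even for positive tensors, $\kappa$ cannot be lowered below $(m-2)m^{n-2}$. If the limit has $p\ge1$ positive entries, the largest possible winding number is exactly $m^{n-p}(m-1)^{p-1}$. Outside a hypersurface of tensors, the exact worst-case value of $\kappa$ is $m(m-1)^{n-2}$.
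\end{abstract}

\section{Introduction}

Let $m,n\ge2$, and write $\bR^{[m,n]}$ for the space of real tensors of order $m$ and dimension $n$. The nonnegative and positive orthants are $\bR^n_+$ and $\bR^n_{++}$. Given $\cA\in\bR^{[m,n]}$ and $\bq\in\bR^n$, we use throughout the notation
\[
d=m-1,\qquad \bbF(\bx)=\cA\bx^{m-1},\qquad \bbf(\bx)=\bbF(\bx)+\bq,
\]
where $F_i(\bx)=\sum_{i_2,\dots,i_m}A_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}$. The tensor complementarity problem TCP$(\cA,\bq)$ asks for a vector $\bx$ with
\begin{equation}\label{tcp}
\bx\ge\bzero,\qquad \bbf(\bx)\ge\bzero,\qquad \langle\bx,\bbf(\bx)\rangle=0 .
\end{equation}
The following classes of tensors will be used.

\begin{definition}[\cite{SQ17,LLV18}]
A tensor $\cA\in\bR^{[m,n]}$ is\\
(a) semi-positive if each nonzero $\bx\ge\bzero$ has an index $i$ with $x_i>0$ and $F_i(\bx)\ge0$;\\
(b) strictly semi-positive if the same holds with $F_i(\bx)>0$;\\
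(c) strong strictly semi-positive if $\max_i(x_i-y_i)(F_i(\bx)-F_i(\by))>0$ for all $\bx\ne\by$ in $\bR^n_+$;\\
(d) an $R_0$ tensor if $\bzero$ is the only solution of TCP$(\cA,\bzero)$.
\end{definition}

Strictly semi-positive tensors are semi-positive and $R_0$. The converse fails, as $\bbF(\bx)=(x_2^d,\,x_2^d-x_1^d)^T$ shows. Song and Qi \cite{SQ17} proved that (\ref{tcp}) is solvable for semi-positive $R_0$ tensors; see also Gowda \cite{Gow17}.

Han \cite{Han19} proposed to solve (\ref{tcp}) by following a homotopy of Kojima, Megiddo and Mizuno \cite{KMM93} from $t=1$ to $t=0$. The homotopy, recalled in Section 2, depends on two vectors $\ba$ and $\bb$. Han's result is our starting point.

\begin{theorem}[\cite{Han19}]\label{han}
Let $\cA$ be strictly semi-positive, $\bq\in\bR^n$ and $\ba\in\bR^n_+$. For almost every $\bb\in\bR^n_{++}$, the trajectory is bounded and its limit points give solutions of (\ref{tcp}). If $\cA$ is strong strictly semi-positive and $\ba>\bzero$, it converges to the unique solution.
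\end{theorem}

The theorem gives convergence only when the solution is unique, and it gives no rate. More is known for other problems. Convergence theorems under $P_0$ or $P_*$ hypotheses are found in \cite{KMN91,ZL01}. For sufficient linear complementarity problems, Stoer and Wechs \cite{SW98} showed that interior paths are analytic in $\sqrt t$. Basu and Mohammad-Nezhad used Puiseux series to bound the convergence rate and the ramification of central paths in semidefinite and polynomial optimization \cite{BM21,BM23,BM25}; their paper \cite{BM25} traces the algebraic approach to convergence back to Kojima and coauthors. For TCPs, Dutta et al.\ \cite{DKDD22} study boundedness and limit points of a different homotopy. Pham and Nguyen \cite{PN19} prove an error bound for polynomial complementarity problems whose H\"older exponent for (\ref{tcp}) is $1/(m(3m-3)^{3n-2})$. It controls the distance to the solution set, but not the distance to the limit of a path.

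Once a path is bounded and algebraic, convergence at some H\"older rate is to be expected, and B\'ezout's theorem yields the exponent $1/m^n$. Our main purpose is to find the true worst case. We improve Theorem \ref{han} as follows.
\begin{enumerate}
\item The homotopy is bounded for all data if and only if $\cA$ is semi-positive and $R_0$. In that case a convergent trajectory exists for every $\bb>\bzero$.
\item For almost every $\bb$, the error is $O(t^{1/\kappa})$ with $\kappa=(m-1)m^{n-2}+1$. For $m\ge3$, this $\kappa$ is optimal up to a factor of at most $m/(m-2)$, whatever the dimension.
\item For almost every $\bb$, if the limit has $p\ge1$ positive entries, the trajectory is analytic in $t^{1/\omega}$ at $t=0$ for some $\omega\le m^{n-p}(m-1)^{p-1}$. This is attained for all $m$, $n$ and $p$.
\item If $\cA$ avoids an explicit hypersurface, then $\kappa$ can be replaced by $m(m-1)^{n-2}$ for all $\bq$, $\ba$ and $\bb$. This is attained for all $m$ and $n$.
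\end{enumerate}

Section 2 contains the homotopy and the upper bounds. Section 3 contains the examples that give the lower bounds. Section 4 states what remains open.

\section{The continuation method}

Fix $\ba\in\bR^n_+$ and $\bb\in\bR^n_{++}$, and put $X=\operatorname{diag}(\bx)$. The homotopy system of \cite{KMM93,Han19} is
\begin{equation}\label{hom}
X\by=t\ba,\qquad \by=(1-t)\bbf(\bx)+t\bb,\qquad (\bx,\by)\ge\bzero,\qquad 0\le t\le1 .
\end{equation}
Let $\cZ(\bb)$ be its solution set. The only point of $\cZ(\bb)$ with $t=1$ is the \emph{starting point} $(\bx^0,\bb,1)$, where $x_i^0=a_i/b_i$. The points with $t=0$ correspond to the solutions of (\ref{tcp}). For $t<1$ we put $\mu=t/(1-t)$. Then (\ref{hom}) says that $\bx\ge\bzero$, $\bbf(\bx)+\mu\bb\ge\bzero$ and
\begin{equation}\label{sys}
x_i\,(f_i(\bx)+\mu b_i)=\mu a_i,\qquad i=1,\dots,n .
\end{equation}

A \emph{trajectory} is a continuous injective path $(\bx(s),\by(s),t(s))$, $0<s\le1$, in $\cZ(\bb)\cap\{t>0\}$ which is at the starting point for $s=1$ and satisfies $t(s)\to0$ as $s\to0$. For almost every $\bb$, the curve followed by the method of \cite{KMM93} exists, and it is a trajectory in this sense whenever it is bounded (see \cite{Han19}). Our statements about all trajectories therefore apply to it. Since $\by$ is a polynomial in $(\bx,t)$, we state estimates for $\bx$ only.

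Suppose that, for small $s$, the vector $\bx(s)$ is a convergent power series in $t(s)^{1/\omega}$. The least such positive integer $\omega$ is the \emph{winding number} of the trajectory. It is the cycle number needed by power series endgames \cite{MSW92}. It does not change if $\mu$ is used in place of $t$.

We begin with boundedness. The sufficiency part below uses the standard normalization argument of complementarity theory (compare \cite{Gow17}).

\begin{theorem}\label{bounded}
For $\cA\in\bR^{[m,n]}$ the following are equivalent.\\
(a) $\cA$ is a semi-positive $R_0$ tensor.\\
(b) For all $\bq\in\bR^n$ and $\ba\ge\bzero$, the sets $\cZ(\bb)$ are bounded, uniformly for $\bb$ in compact subsets of $\bR^n_{++}$.\\
(c) For all $\bq\in\bR^n$, $\ba\ge\bzero$ and $\bb>\bzero$, the connected component of the starting point in $\cZ(\bb)$ is bounded.
\end{theorem}

\begin{proof}
Assume (a), and suppose that (b) fails. Take a sequence of solutions of (\ref{hom}) with $\rho=\|\bx\|\to\infty$. Put $D=(1-t)\rho^d+t$, so that $D\ge1$ eventually. After passing to a subsequence,
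\[
\bx/\rho\to\bu\ne\bzero,\qquad \bb\to\bar\bb>\bzero,\qquad (1-t)\rho^d/D\to\sigma\in[0,1].
\]
Then $\by/D\to\bar\by=\sigma\bbF(\bu)+(1-\sigma)\bar\bb\ge\bzero$, and $u_i\bar y_i=\lim ta_i/(\rho D)=0$ for all $i$. An index with $u_i>0$ and $F_i(\bu)\ge0$ forces $\sigma=1$. So $\bu$ solves TCP$(\cA,\bzero)$, a contradiction.

Clearly (b) implies (c). Now suppose that (a) fails. Then there are a nonzero $\bu\ge\bzero$, a vector $\bb>\bzero$ and $\eta\in\{0,1\}$ such that $\bu$ solves TCP$(\cA,\eta\bb)$. Indeed, if $\cA$ is not $R_0$, take $\eta=0$. If $\cA$ is not semi-positive, take $\eta=1$ and $\bu$ with $F_i(\bu)<0$ on its support, and let $b_i=-F_i(\bu)$ on the support and $b_i>|F_i(\bu)|$ elsewhere. Set $\bq=-\bb$ and $a_i=u_ib_i$. For $r\ge1$ let
\[
\bx=r\bu,\qquad t=\frac{1+\eta r^d}{2+\eta r^d-1/r}\in(0,1].
\]
Since $t-(1-t)(1+\eta r^d)=t/r$, we have
\[
\by=(1-t)\bbf(\bx)+t\bb=(1-t)r^d(\bbF(\bu)+\eta\bb)+(t/r)\bb\ge\bzero
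\]
and $X\by=t\ba$. This is an unbounded curve in $\cZ(\bb)$, and $r=1$ gives the starting point. Hence (c) fails.
\end{proof}

Let $\bF\subset\bR$ be the field generated by the entries of $\cA$, $\bq$ and $\ba$. We call $\bb$ \emph{generic} if $b_1,\dots,b_n$ are algebraically independent over $\bF$. As $\bF$ is countable, almost every $\bb$ is generic. The next theorem is our main result.

\begin{theorem}\label{main}
Let $\cA\in\bR^{[m,n]}$ be a semi-positive $R_0$ tensor, $\bq\in\bR^n$ and $\ba\in\bR^n_+$.\\
(a) For every $\bb>\bzero$ there is a trajectory along which $\|\bx-\bx^*\|=O(t^{1/m^n})$ for some solution $\bx^*$ of (\ref{tcp}).\\
(b) If $\bb>\bzero$ is generic, then every trajectory converges to a solution $\bx^*$, and
\begin{equation}\label{rate}
\|\bx-\bx^*\|=O(t^{1/\kappa}),\qquad \kappa=(m-1)m^{n-2}+1 .
\end{equation}
(c) If $\bb>\bzero$ is generic, then every trajectory has a winding number $\omega\le m^n$. If its limit $\bx^*$ has exactly $p\ge1$ positive entries, then
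\begin{equation}\label{wind}
\omega\le m^{n-p}(m-1)^{p-1}.
\end{equation}
\end{theorem}

We use B\'ezout's inequality in two forms \cite[\S12.3]{Ful98}. For a polynomial system over an algebraically closed field, the product of the degrees of the equations bounds the sum of the degrees of the irreducible components of the solution set. For a square system, it also bounds the sum of the multiplicities of the isolated solutions.

\begin{lemma}\label{plane}
If $\bb$ is generic, there are nonzero complex polynomials $Q_1,\dots,Q_n$ in two variables, of degree at most $m^n$, such that $Q_i(x_i,\mu)=0$ at every complex solution of (\ref{sys}) with $\mu\ne0$.
\end{lemma}

\begin{proof}
Let $V\subset\bC^{n+1}$ be an irreducible component of the solution set that is not contained in $\{\mu=0\}$. Let $S$ be the set of $i$ with $x_i\not\equiv0$ on $V$. In the function field of $V$,
\begin{equation}\label{bi}
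b_i=a_i/x_i-f_i(\bx)/\mu,\qquad i\in S.
\end{equation}
Thus $\bF(\bx_S,\mu)$ contains $\bF(\bb_S)$ and has transcendence degree at most one over it. Hence $\dim V\le1$, and the projection of $V$ to the $(x_i,\mu)$-plane lies in a curve of degree at most $\deg V$. The equations (\ref{sys}) have degree at most $m$ in $(\bx,\mu)$, so the degrees of the components sum to at most $m^n$.
\end{proof}

\begin{lemma}\label{puiseux}
Suppose that a bounded trajectory satisfies $Q_i(x_i,\mu)=0$ for small $s$, where $Q_i\ne0$ has degree at most $m^n$. Then, for small $s$, $x_i$ is a convergent power series in $\mu^{1/\omega_i}$ for some $\omega_i\le m^n$.
\end{lemma}

\begin{proof}
By Puiseux's theorem, the roots of $Q_i(\cdot,\mu)$ for small $\mu>0$ are the pairwise distinct values of finitely many convergent Puiseux series, each of ramification index at most $m^n$. By continuity $x_i(s)$ follows one of them. Boundedness excludes negative powers.
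\end{proof}

For a complex Puiseux series $\varphi$ in $\mu$, let $v(\varphi)$ be its order, so that $v(\mu)=1$ and $v(0)=\infty$. If $v(\varphi)\ge0$, let $\bar\varphi$ be its constant term. For a field $L$ of such series, let $\Gamma(L)=v(L\setminus\{0\})$. Elements whose orders lie in distinct cosets of $\Gamma(L_0)$ are linearly independent over a subfield $L_0$. Therefore
\begin{equation}\label{fund}
[\Gamma(L):\Gamma(L_0)]\le[L:L_0].
\end{equation}
The following lemma lets us bound the denominators of orders by counting the solutions of a system other than (\ref{sys}). We will choose that system to have lower degrees.

\begin{lemma}\label{count}
Let $\theta_0,u_1,\dots,u_r$ be Puiseux series with $0<v(\theta_0)<\infty$. For $1\le j\le r$ let $\theta_j=C_j(\bu)/D_j(\bu)$, where $C_j$ and $D_j$ are polynomials over $\bF(\theta_0)$ of degree at most $\delta_j$ and $D_j(\bu)\ne0$. Suppose that $v(\theta_j)\ge0$ and that $\bar\theta_1,\dots,\bar\theta_r$ are algebraically independent over $\bF$. Put $L=\bF(\theta_0,\bu)$ and $L_0=\bF(\theta_0,\dots,\theta_r)$. Then $\theta_0,u_1,\dots,u_r$ are algebraically independent over $\bF$, and
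\[
\Gamma(L_0)=v(\theta_0)\bZ,\qquad [L:L_0]\le\delta_1\cdots\delta_r .
\]
\end{lemma}

\begin{proof}
A nonzero polynomial over $\bF$, evaluated at $\theta_1,\dots,\theta_r$, has order zero. So a nonzero polynomial evaluated at $\theta_0,\dots,\theta_r$ has order $l\,v(\theta_0)$, where $l$ is the lowest power of $\theta_0$ in it. This determines $\Gamma(L_0)$ and shows that $\theta_0,\dots,\theta_r$ are algebraically independent. Hence so are the $r+1$ generators of $L$, and $L/L_0$ is finite.

By the Jacobian criterion for algebraic independence, $\det(\partial(C_j/D_j)/\partial u_i)\ne0$. Thus $\bu$ is a nonsingular solution of the system $C_j-\theta_jD_j=0$, $1\le j\le r$, whose coefficients lie in $L_0$. So are its $[L:L_0]$ distinct conjugates over $L_0$. B\'ezout's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: part (a).} With $\by=(1-t)\bbf(\bx)+t\bb$, consider the Chen--Harker--Kanzow--Smale function (see \cite{CH93})
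\[
\Phi_i(\bx,t)=x_i+y_i-\sqrt{(x_i-y_i)^2+4ta_i}.
\]
The zeros of $\Phi$ in $\bR^n\times[0,1]$ are exactly the solutions of (\ref{hom}), so they form a bounded set. Since $\Phi_i(\bx,1)$ has the sign of $x_i-x_i^0$, the map $\Phi(\cdot,1)$ has degree one on large balls. The Leray--Schauder continuation theorem \cite{LS34} says that a homotopy with a bounded zero set and nonzero degree has a compact connected set of zeros meeting both $t=1$ and $t=0$.

Choose generic vectors $\bb^\nu\to\bb$, such connected sets $E_\nu\subset\cZ(\bb^\nu)$, and polynomials $Q_i^\nu$ from Lemma \ref{plane} with coefficient vectors of norm one. By Theorem \ref{bounded}(b) we may assume that $E_\nu\to E$ in the Hausdorff metric and that $Q_i^\nu\to Q_i\ne0$. The set $E\subset\cZ(\bb)$ is connected, contains the starting point and meets $t=0$. The polynomials
\[
t(1-t)^{m^n+1}Q_i\bigl(x_i,t/(1-t)\bigr),\qquad i=1,\dots,n,
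\]
vanish on $E$, because their analogues vanish on $E_\nu$. Their common zeros in $\cZ(\bb)$ form a semi-algebraic set, and the connected components of such a set are arcwise connected \cite[Chapter 2]{BCR98}. So it contains an arc from the starting point to $t=0$. Cutting the arc where it first reaches $t=0$ gives a trajectory. Lemma \ref{puiseux} now proves (a), the limit being a solution because $\cZ(\bb)$ is closed.

\medskip
\emph{Step 2: the winding number as an index.} From now on $\bb$ is generic and the trajectory is arbitrary. By Theorem \ref{bounded} and Lemmas \ref{plane} and \ref{puiseux}, it converges to a solution $\bx^*$ and has a winding number $\omega$. We regard the $x_i$ as Puiseux series satisfying (\ref{sys}). Let $S=\{i:x_i\not\equiv0\}$, which we may assume nonempty, and let $L=\bF(\mu,\bx)$. By (\ref{bi}), Lemma \ref{count} applies with $\theta_0=\mu$, $\bu=\bx_S$ and $\theta_i=b_i$. It gives $[L:\bF(\bb_S,\mu)]\le m^{|S|}$. We claim that
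\begin{equation}\label{group}
\Gamma(L)=\omega^{-1}\bZ .
\end{equation}
By (\ref{fund}), this implies $\omega\le m^n$.

Certainly $\Gamma(L)=e^{-1}\bZ$ for a divisor $e$ of $\omega$. Choose $\pi\in L$ of order $1/e$. The closure $\hat L$ of $L$ in the field of formal series $\bC((\mu^{1/\omega}))$ has the same value group and the same residue field $\bar L\subset\bC$ as $L$. The field $\bar L$ is finite over $\bF(\bb_S)\subset L$. If $c\in\bar L$, Hensel's lemma gives a root in $\hat L$, with constant term $c$, of the minimal polynomial of $c$ over $\bF(\bb_S)$. This root is algebraic over $\bC$, so it is the constant $c$. Hence $\bar L\subset\hat L$, and $\hat L=\bar L((\pi))$. In particular $\mu$ is a power series in $\pi$ of order $e$. Taking an $e$th root and inverting the series gives $\pi\in\bC[[\mu^{1/e}]]$. Thus every $x_i$ is a series in $\mu^{1/e}$, and $e=\omega$.

\medskip
\emph{Step 3: proof of (\ref{wind}).} Let $P=\{i:x_i^*>0\}$, and number the coordinates so that $n\in P$. Put
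\[
w=\frac1{x_n},\qquad \bz=w\bx,\qquad \lambda=\mu w^m,\qquad c_i=\frac{b_i}{w},\qquad g_i=\frac{F_i(\bz)+q_iw^d}{\lambda}.
\]
Then $z_n=1$, $v(w)=0$, $v(\lambda)=1$ and $L=\bF(\lambda,w,\bz)$. Equation (\ref{bi}) becomes
\begin{equation}\label{ci}
c_i=\frac{a_i}{z_i}-g_i=\frac{\lambda a_i-z_i(F_i(\bz)+q_iw^d)}{\lambda z_i},\qquad i\in S.
\end{equation}
Consider the list
\begin{equation}\label{list}
w^d;\qquad z_i\ \ (i\in P\setminus\{n\});\qquad g_i\ \ (i\in P);\qquad c_i\ \ (i\in S\setminus P).
\end{equation}
All its members have nonnegative order; for $g_i$ this follows from (\ref{ci}), since $v(z_i)=0$ for $i\in P$. The field generated over $\bF$ by their constant terms contains $\bar c_i$ for all $i\in S$, and so contains $b_i^d=\bar c_i^{\,d}\bar w^d$. We can therefore choose $|S|$ members $\theta_1,\dots,\theta_{|S|}$ of the list whose constant terms are algebraically independent over $\bF$.

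Apply Lemma \ref{count} with $\theta_0=\lambda$ and with the unknowns $w$ and $z_i$, $i\in S\setminus\{n\}$. The $c_i$ have degree at most $m$, and the other members of (\ref{list}) have degree at most $d$. Hence $[L:L_0]\le m^{|S|-p}d^p$.

Homogeneity saves a further factor $d$. The field $L'=\bF(\lambda,w^d,\bz)$ contains the whole list. Also $[L:L']=d$, since $\lambda$ and the unknowns are algebraically independent. The extension $L/L'$ adjoins a $d$th root of an element of order zero, in residue characteristic zero. It is therefore unramified, that is, $\Gamma(L')=\Gamma(L)$. By (\ref{fund}) and (\ref{group}), for any $\theta_0\in L'$ of finite positive order and $L_0=\bF(\theta_0,\dots,\theta_{|S|})$,
\begin{equation}\label{key}
\omega\,v(\theta_0)=[\Gamma(L'):\Gamma(L_0)]\le[L':L_0]=[L:L_0]/d .
\end{equation}
With $\theta_0=\lambda$ we obtain
\begin{equation}\label{windS}
\omega\le m^{|S|-p}d^{p-1},
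\end{equation}
and (c) is proved.

\medskip
\emph{Step 4: the rate when $\bx^*\ne\bzero$.} Put $N=dm^{n-2}=\kappa-1$. If $\omega\le N$, then (\ref{rate}) is immediate. Suppose that $\omega>N$. By (\ref{windS}), $p=1$ and $|S|=n$. The list (\ref{list}) is then $w^d,g_n,c_1,\dots,c_{n-1}$.

Fix $j<n$ and let $\alpha=v(x_j)=v(z_j)>0$. If $a_j=0$, then $c_j=-g_j$ has degree at most $d$, and Step 3 gives $\omega\le N$. Hence $a_j>0$, and (\ref{sys}) gives $v(f_j(\bx)+\mu b_j)=1-\alpha$. We apply Lemma \ref{count} twice more, with the same $\theta_1,\dots,\theta_n$.

First take $\theta_0=z_j$, with the unknowns $\lambda$, $w$ and $z_i$, $i\ne j,n$. Since $z_j$ is now a coefficient, $c_j$ has degree at most $d$. So do $w^d$ and $g_n$, and the other $n-2$ members of the list have degree at most $m$. Thus $[L:L_0]\le d^2m^{n-2}$, and (\ref{key}) gives $\omega\alpha\le N$. In particular $\alpha<1$.

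Next take $\theta_0=\lambda/z_j$, with the unknowns $w,z_1,\dots,z_{n-1}$. Substituting $\lambda=\theta_0z_j$ in (\ref{ci}) gives
\[
c_j=\frac{a_j\theta_0-F_j(\bz)-q_jw^d}{\theta_0z_j},
\]
and the same degree bounds hold. Thus $\omega(1-\alpha)\le N$.

The numbers $\omega\alpha$ and $\omega(1-\alpha)$ are therefore integers between $1$ and $N$. It follows that both $\alpha$ and $1-\alpha$ are at least $1/(N+1)=1/\kappa$. So $x_j$ and $f_j(\bx)$ have order at least $1/\kappa$ for all $j<n$. Moreover $v(f_n(\bx))\ge1$ by (\ref{sys}). With $\be_n$ the $n$th unit vector, we conclude that $\bbf(\bx^*)=\bzero$ and that every entry of
\[
\bbf(x_n\be_n)=\bigl(x_n^d-(x_n^*)^d\bigr)\bbF(\be_n)
\]
has order at least $1/\kappa$. The $R_0$ property gives $\bbF(\be_n)\ne\bzero$. As $x_n^*>0$, we get $v(x_n-x_n^*)\ge1/\kappa$.

\medskip
\emph{Step 5: the rate when $\bx^*=\bzero$.} Here $\bq\ge\bzero$. Suppose first that $\bq=\bzero$, and let $\gamma=\min_iv(x_i)$. If $\gamma<1/m$, then $\bu=\lim\mu^{-\gamma}\bx$ is nonzero and nonnegative, and
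\[
\bbF(\bu)=\lim\mu^{-d\gamma}(\bbF(\bx)+\mu\bb)\ge\bzero,\qquad u_iF_i(\bu)=\lim\mu^{1-m\gamma}a_i=0 .
\]
This contradicts the $R_0$ property. So $\gamma\ge1/m\ge1/\kappa$.

Suppose now that $\bq\ne\bzero$. Then $J=\{i\in S:q_i=0\}$ has at most $n-1$ elements. For $i\notin J$, either $x_i\equiv0$ or $x_i/\mu$ tends to $a_i/q_i\in\bF$. Let $\tilde\bx$ be obtained from $\bx$ by setting these coordinates to zero. For $i\in J$ the series
\[
\tilde b_i=\frac{a_i}{x_i}-\frac{F_i(\tilde\bx)}{\mu}=b_i+\frac{F_i(\bx)-F_i(\tilde\bx)}{\mu}
\]
has nonnegative order and constant term in $b_i+\bF$. These constant terms are algebraically independent over $\bF$.

Let $j\in J$ satisfy $\alpha=v(x_j)<1$. Apply Lemma \ref{count} with $\theta_0=\mu/x_j$, $\bu=\bx_J$ and $\theta_i=\tilde b_i$. As in Step 4, $\tilde b_j$ has degree at most $d$ and the others have degree at most $m$. Write $\Gamma(\bF(\mu,\bx_J))=e^{-1}\bZ$. Then (\ref{fund}) gives $e(1-\alpha)\le dm^{|J|-1}\le N$, while $e\alpha\ge1$. Hence $\alpha\ge1/\kappa$, and the proof is complete.
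\end{proof}

The rate is better when the limit is isolated over $\bC$, even if it is singular.

\begin{theorem}\label{isolated}
Let $\cA$ be a semi-positive $R_0$ tensor, and let $\bq\in\bR^n$, $\ba\ge\bzero$ and $\bb>\bzero$ be arbitrary. Suppose that a trajectory has, as $s\to0$, a limit point $\bx^*$ that is an isolated complex solution of $X\bbf(\bx)=\bzero$. Then it converges to $\bx^*$, and
\begin{equation}\label{rate2}
\|\bx-\bx^*\|=O\bigl(t^{1/(m(m-1)^{n-2})}\bigr).
\end{equation}
This applies to all $\bq$, $\ba$, $\bb$ and all trajectories if
\begin{equation}\label{res}
X\bbF(\bx)=\bzero\ \text{ has no nonzero solution in }\bC^n .
\end{equation}
\end{theorem}

Condition (\ref{res}) fails only on a hypersurface in $\bR^{[m,n]}$, namely where the resultant of $x_1F_1,\dots,x_nF_n$ vanishes.

\begin{proof}
The limit points of a bounded trajectory form a connected set of solutions, so the trajectory converges to $\bx^*$. By (\ref{sys}), $\varepsilon=\|X\bbf(\bx)\|_\infty$ is $O(t)$. At a point of the trajectory let $I=\{i:x_i>\varepsilon^{1/m}\}$. Then
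\begin{equation}\label{split}
|f_i(\bx)|\le\varepsilon^{d/m}\quad(i\in I),\qquad |x_i|\le\varepsilon^{1/m}\quad(i\notin I).
\end{equation}
Let $\Psi_I$ be the polynomial map with components $f_i$ for $i\in I$ and $x_i$ for $i\notin I$. It suffices to treat each of the finitely many sets $I$ that occur for arbitrarily small $s$. For such a set, $\Psi_I(\bx^*)=\bzero$. This zero is isolated in $\bC^n$, because all zeros of $\Psi_I$ solve $X\bbf(\bx)=\bzero$.

Suppose that $\bx^*\ne\bzero$, and let $\nu$ be its multiplicity as a zero of $\Psi_I$. The $d$ points $\zeta\bx^*$ with $\zeta^d=1$ are isolated zeros of the same multiplicity. B\'ezout's inequality gives $\nu\le d^{|I|-1}$. The local algebra at $\bx^*$ has dimension $\nu$, so the $\nu$th power of its maximal ideal is zero. Hence $\|\bx-\bx^*\|^\nu\le C\|\Psi_I(\bx)\|$ near $\bx^*$. By (\ref{split}),
\[
\|\bx-\bx^*\|^{d^{n-1}}=O(\varepsilon^{d/m})\ \text{ if }|I|=n,\qquad
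\|\bx-\bx^*\|^{d^{n-2}}=O(\varepsilon^{1/m})\ \text{ if }|I|<n .
\]
Both estimates give (\ref{rate2}).

If $\bx^*=\bzero$, then $\bq_I=\bzero$. The map with components $F_i$ for $i\in I$ and $x_i^d$ for $i\notin I$ is homogeneous of degree $d$ and vanishes only at $\bzero$. So (\ref{split}) gives $\|\bx\|^d=O(\varepsilon^{d/m})$, which implies (\ref{rate2}).

Finally, under (\ref{res}) the system $X\bbf(\bx)=\bzero$ has no solution at infinity. Its complex solution set is therefore finite.
\end{proof}

\section{Examples}

We now construct trajectories whose asymptotics can be found exactly. We write $\varphi\asymp\psi$ if $\varphi/\psi$ stays between two positive constants near the end of the trajectory. The first example adapts the familiar chain $x_i^d=x_{i-1}$ from the theory of \L ojasiewicz inequalities (see \cite{Kol99}).

\begin{example}\label{ex1}
Let
\[
f_1=x_1^d,\qquad f_i=x_i^d-x_{i-1}x_n^{d-1}\quad(1<i<n),\qquad f_n=x_n^d-1 .
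\]
In the order $n,1,2,\dots,n-1$, each $F_i$ is $x_i^d$ plus a form in the earlier variables. So the tensor is strong strictly semi-positive and satisfies (\ref{res}). The unique solution is $\be_n$.

Let $\ba,\bb>\bzero$ be arbitrary. From $x_1^m=\mu(a_1-b_1x_1)$ we get $x_1\asymp t^{1/m}$. For $1<i<n$ we have $x_i^d\ge x_{i-1}x_n^{d-1}-\mu b_i$. By induction, $x_{n-1}\ge c\,t^{1/(md^{n-2})}$ for some $c>0$ and small $t$. Thus the exponent in (\ref{rate2}) is attained.
\end{example}

For Theorem \ref{main} we need a chain that takes $m$th roots, although $\bbf$ has degree $m-1$. We build it from the products $x_if_i$, and it acts on the ratios $x_i/x_1$.

\begin{example}\label{ex2}
Let $1\le p\le n$, $k=n-p$ and $h=(x_1+\dots+x_n)/(4n)$. Put $\ell_i=h-x_i$ for $k<i<n$. Put $\ell_k=x_1$ if $k\ge1$, and $\ell_k=0$ if $k=0$. Define forms $G_i$ of degree $d$ by
\begin{align*}
G_1&=x_1^d&&\text{if }k\ge1,\\
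x_iG_i&=x_1^m-(x_1-x_i)^m+x_ix_1^{m-2}(x_1-x_{i-1})&&\text{for }2\le i\le k,\\
G_i&=h^{d-1}\ell_{i-1}-\ell_i^d&&\text{for }k<i<n,
\end{align*}
and $G_n=0$. Let $f_i=G_i+K(h^d-1)$. We take $K>0$ so large that all coefficients of the forms $G_i+Kh^d$ are positive. Then $\bbf$ comes from a tensor with positive entries, which is strictly semi-positive.
\end{example}

\begin{example}\label{ex3}
Let $m\ge3$ and $n\ge4$. In Example \ref{ex2} take $k=n-2$, and replace $G_{n-1}$ by
\[
G_{n-1}=h^{d-1}(x_1-x_{n-2})-x_1\ell_{n-1}^{\,d-1}.
\]
Again choose $K$ so that the tensor is positive.
\end{example}

\begin{theorem}\label{lower}
Let $\ba=(1,\dots,1)^T$, and let $\bb$ lie in the open box
\[
3<b_1<4,\qquad 5<b_i<6\quad(1<i<n),\qquad \frac1{4n}<b_n<\frac1{3n}.
\]
(a) In Example \ref{ex2}, every trajectory converges to a solution with exactly $p$ positive entries. If $\bb$ is generic, its winding number is $m^{n-p}(m-1)^{p-1}$.\\
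(b) In Example \ref{ex3}, every trajectory converges to a solution $\bx^*$, and
\[
|x_{n-1}-x^*_{n-1}|\asymp t^{1/((m-2)m^{n-2})}.
\]
\end{theorem}

\begin{proof}
We treat the two examples together. On a trajectory $\bx>\bzero$ and $(1-t)f_i=t(1/x_i-b_i)$. With $\beta_i=b_i+1/x_n-b_n$, these equations become
\begin{align}
(1-t)K(h^d-1)&=t(1/x_n-b_n),\label{en}\\
(1-t)G_i&=t(1/x_i-\beta_i),\qquad i<n.\label{ei}
\end{align}
We claim that the whole trajectory satisfies
\begin{equation}\label{trap}
2n<x_n<6n,\qquad x_i<h\quad(i<n),\qquad x_i<x_1\quad(2\le i\le k).
\end{equation}
This holds at the starting point $x_i^0=1/b_i$. Suppose that there is a first point where it fails. The weak inequalities hold there, and they imply
\[
\frac12\le\frac{x_n}{4n}\le h\le\frac{x_n}{3n},\qquad 2<\beta_i<7\quad(i<n).
\]
If $x_n=2n$, the left side of (\ref{en}) is nonpositive and the right side is positive. If $x_n=6n$, the left side is nonnegative and the right side is negative. If $x_i=h$ with $k<i<n$ or with $i=1\le k$, then $G_i\ge0$ and $1/x_i\le2<\beta_i$, contrary to (\ref{ei}). For $2\le i\le k$ it follows that $x_i\le x_1<h$. Finally, if $x_i=x_1$ with $2\le i\le k$, then $G_i\ge G_1$, whereas (\ref{ei}) gives $(1-t)(G_i-G_1)=t(b_1-b_i)<0$. This proves (\ref{trap}).

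Now let $t\to0$. By (\ref{en}), $h=1+O(t)$. If $k\ge1$, then $x_1^m=\mu(1-\beta_1x_1)$, so $x_1\asymp t^{1/m}$. For $1\le i\le k$ put $u_i=1-x_i/x_1\in[0,1)$, so that $u_1=0$. Subtracting the equations $x_iG_i=\mu(1-\beta_ix_i)$ for the indices $i$ and $1$ gives
\[
u_i^m=(1-u_i)u_{i-1}+\mu x_1^{1-m}(b_i-b_1-\beta_iu_i),\qquad 2\le i\le k.
\]
Here $\mu x_1^{1-m}\asymp t^{1/m}$ and $b_i-b_1>1$. By induction $u_i\to0$, and then $u_i^m\asymp u_{i-1}+t^{1/m}$. Therefore
\begin{equation}\label{ui}
u_i\asymp t^{1/m^i},\qquad 2\le i\le k.
\end{equation}

(a) For $k<i<n$, equation (\ref{ei}) reads
\[
\ell_i^d=h^{d-1}\ell_{i-1}+\mu(\beta_i-1/x_i).
\]
As $\ell_i>0$, dropping the term $-\mu/x_i$ shows by induction that $\ell_i\to0$. So $x_i\to1$, and then $\ell_i^d\asymp\ell_{i-1}+t$. The trajectory thus converges to the point with $k$ entries $0$, then $p-1$ entries $1$, and last entry $4n-p+1$. For $p\ge2$, the order of $\ell_{n-1}$ is $1/(md^{p-1})$ if $k\ge1$, and $1/d^{p-1}$ if $k=0$.

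Let $\bb$ be generic. A rational function of $\bx$ that is a nonzero series along the trajectory has its order in $\omega^{-1}\bZ$. Hence $d^{p-1}$ divides $\omega$. By (\ref{ui}), or by $x_1\asymp t^{1/m}$ if $k=1$, so does $m^k$. Since $m$ and $d$ are coprime, $\omega\ge m^kd^{p-1}$. Equality follows from (\ref{wind}).

(b) Now (\ref{ei}) gives
\[
\ell_{n-1}^{\,m-2}=h^{d-1}u_{n-2}+(\mu/x_1)(\beta_{n-1}-1/x_{n-1}).
\]
As before, $\ell_{n-1}\to0$ and $x_{n-1}\to1$, so the trajectory converges. Since $\mu/x_1\asymp t^{1-1/m}$, estimate (\ref{ui}) yields $\ell_{n-1}^{\,m-2}\asymp t^{1/m^{n-2}}$. It remains to note that $1-x_{n-1}=\ell_{n-1}+O(t)$.
\end{proof}

Let $\kappa^*(m,n)$ be the infimum of the numbers $r>0$ with the following property: for all strictly semi-positive $\cA\in\bR^{[m,n]}$, all $\bq$ and all $\ba\ge\bzero$, the trajectories satisfy $\|\bx-\bx^*\|=O(t^{1/r})$ for almost every $\bb>\bzero$.

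\begin{corollary}\label{cor}
For all $m,n\ge2$,
\[
\max\{(m-2)m^{n-2},\ m(m-1)^{n-2}\}\ \le\ \kappa^*(m,n)\ \le\ (m-1)m^{n-2}+1 .
\]
The same bounds hold for the class of semi-positive $R_0$ tensors.
\end{corollary}

\begin{proof}
Combine Theorem \ref{main}(b), Example \ref{ex1} and Theorem \ref{lower}(b), noting that the box has positive measure. If $m=2$ or $n\le3$, the second term of the maximum is the larger one.
\end{proof}

\begin{remark}
Theorem \ref{lower}(a) includes the case $m=2$. A linear complementarity problem with a positive matrix can thus have winding number $2^{n-1}$ for a set of vectors $\bb$ of positive measure. The paths of sufficient problems studied in \cite{SW98} have winding number at most two.
\end{remark}

\section{Concluding Remarks}

We have shown that Han's trajectory converges for every semi-positive $R_0$ tensor. For almost every $\bb$ we have found the largest winding number at a nonzero limit, and under (\ref{res}) we have found the exact worst-case rate. For fixed $m\ge3$, the reciprocal of the worst H\"older exponent grows like $(m-1)^n$ under (\ref{res}) and like $m^n$ in general.

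Two questions remain open. First, the bounds of Corollary \ref{cor} coincide for $n=2$ and differ by a factor of at most $m/(m-2)$ for $m\ge3$, but we have not determined $\kappa^*(m,n)$ for $n\ge3$. For $m=2$ the gap is exponential in $n$. Second, the necessity part of Theorem \ref{bounded} concerns boundedness for every $\bb$. It does not characterize the tensors whose trajectory is bounded for almost every $\bb$.

\end{document}
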